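# Bias limits for non-negative variance estimators in Gaussian time series linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite discrete spectrum linear regression model (FDSLRM), the squared BLUP of a random component estimates its variance with less bias than the natural estimator, but it depends on the unknown variances. We determine when an estimator computed from the data alone can be guaranteed to keep this gain. We consider Gaussian identifiable models with $n$ observations, $k$ trend terms and $l$ random components, and all non-negative trend-invariant estimators. The benchmark $\tau$ is the supremum of the absolute bias of the squared BLUP as the estimated variance varies. No estimator has absolute bias uniformly below $\tau/14$. For $l=2$, an explicit estimator built from an Euler spline has bias at most $\tau$ in every design. For $l=3$ and $n-k\ge27$, an absolute multiple of $\tau$ is attainable in every design. For every $l\ge4$ this fails. There are families of designs, given for $l=4$ by two sinusoids with close frequencies, in which the worst-case ratio of bias to $\tau$ grows at least like the variance inflation factor for every estimator. On these families the natural estimator is already optimal up to a constant factor.

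**Keywords** finite discrete spectrum linear regression model · linear mixed model · non-negative estimators · minimum bias · empirical BLUP · Euler spline

## 1 Introduction

Kriging of a time series requires estimates of its variance parameters, and these estimates must be non-negative. We study the bias that this requirement causes in Štulajter's FDSLRM [14],

$$X(t)=\sum_{i=1}^k\beta_if_i(t)+\sum_{j=1}^lY_jv_j(t)+w(t).$$

Its observation at times $t=1,\dots,n$ is the linear mixed model

$$X=F\beta+VY+w,\tag{1.1}$$

where, throughout the paper,

- $Y\sim\mathcal N_l(0,\operatorname{diag}\{\sigma_j^2\})$ and $w\sim\mathcal N_n(0,\sigma_0^2I_n)$ are independent;
- $\beta\in\mathbb R^k$ and $\nu=(\sigma_0^2,\dots,\sigma_l^2)'\in(0,\infty)\times[0,\infty)^l$ are unknown;
- $(F\;V)$ has rank $k+l<n$, and $v_j$ denotes the $j$-th column of $V$.

The *natural estimator* (NE) of $\sigma_j^2$ is the square of the least squares predictor of $Y_j$ [4]. Hančová, Vozáriková, Gajdoš and Hanč [5] square the best linear unbiased predictor (BLUP) instead. They prove that, at known $\nu$, this *BLUP-NE* has smaller absolute bias, dispersion and mean squared error than NE. For practical use they plug in an initial estimate of $\nu$, and they leave the quality of the resulting *EBLUP-NE* as an open question.

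Our goal is to find how much of the reduction in bias can survive when $\nu$ is unknown, for any non-negative estimation method. The answer changes between three and four random components.

Earlier work treats exact unbiasedness or quadratic estimators. LaMotte [9] and Pukelsheim [12] characterize when non-negative unbiased quadratic estimators exist. Ghosh [2] shows that dropping the quadratic restriction does not yield non-negative unbiased estimators of the variances of random components. The closest work to ours is that of Hartung [6], who minimizes bias over non-negative quadratic estimators. Jacob and Thiery [8] study non-negative unbiased estimation in simulation, and Derumigny and Schmidt-Hieber [1] bound the trade-off between bias and variance. Our lower bounds restrict neither the form nor the variance of the estimator. Our upper bounds beat every non-negative quadratic estimator by an unbounded factor.

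Section 2 introduces the benchmark and gives bounds valid in all designs. Section 3 constructs estimators for $l=2$ and $l=3$, and Section 4 gives the lower bound for $l\ge4$. Section 5 contains examples and Section 6 the conclusions. The longer proofs are in the Appendix.

## 2 Theoretical bases for comparing biases

### 2.1 The BLUP benchmark

We estimate $\theta=\sigma_1^2$. An *estimator* is a Borel function $\delta:\mathbb R^n\to[0,\infty)$ that is invariant, meaning $\delta(x+Fb)=\delta(x)$ for all $b$. This class contains NE, the non-negative least squares and likelihood estimators of [5], and EBLUP-NE started from any of them.

Let $M_F$ be the orthogonal projector onto the complement of the column space of $F$, and let $W=V'M_FV$. An estimator depends only on $M_FX$. Passing to orthonormal coordinates of this vector, we may assume in proofs that $k=0$, with $n$ replaced by $n-k$.

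Define

$$\tau(\nu)=\min\{E_\nu(a'X-Y_1)^2:\ a'F=0,\ a'v_1=1\},\tag{2.1}$$

and let $U_\nu=a_\nu'X$ be the optimal predictor. Neither $\tau$ nor $a_\nu$ depends on $\theta$. We have

$$\tau_{\min}:=\sigma_0^2/W_{11}\ \le\ \tau(\nu)\ \le\ \sigma_0^2(W^{-1})_{11}=:\tau_{\max}.$$

The lower bound is attained when $\sigma_2^2=\dots=\sigma_l^2=0$. The upper bound is the error variance of the least squares predictor $\breve Y_1=(W^{-1}V'M_FX)_1$. Their ratio

$$\kappa=W_{11}(W^{-1})_{11}$$

is the variance inflation factor.

Take $k=0$. By optimality in (2.1), $U_\nu-Y_1$ is uncorrelated with all contrasts $a'X$ satisfying $a'v_1=0$. These contrasts are therefore independent of $(Y_1,U_\nu)$, and their law does not involve $\theta$. It follows that $U_\nu\sim\mathcal N(0,\theta+\tau)$ is sufficient for $\theta$ when the other variances are fixed, and that the BLUP of $Y_1$ is $\theta U_\nu/(\theta+\tau)$. The two biases compared in [5, Table 1] can thus be written as

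$$\text{NE: }\ \tau_{\max},\qquad\qquad\text{BLUP-NE: }\ -\frac{\theta\tau}{\theta+\tau}.$$

The second expression vanishes at $\theta=0$, where only the zero estimator is unbiased. As the benchmark we therefore take the supremum of its absolute value over $\theta$, which is $\tau$. The *bias ratio* of an estimator and its optimal value are

$$K(\delta)=\sup_\nu\frac{|E_\nu\delta-\theta|}{\tau(\nu)},\qquad K^*=K^*(F,V)=\inf_\delta K(\delta).$$

### 2.2 Bounds valid in all designs

The first part of the next theorem is a quantitative form of Ghosh's theorem for model (1.1). It shows that $\tau$ is the right scale even if all other variances are known.

**Theorem 1 (bias of arbitrary and of quadratic estimators).** *In model (1.1) the following holds.*

1. *Fix all variances except $\theta$. Every estimator has absolute bias greater than $\tau/14$ at one of the values $\theta=0,\ \tau/2,\ 2\tau$.*
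2. *Every estimator that is a quadratic form has $K(\delta)\ge\kappa$, with equality for NE.*

*In particular, $1/14\le K^*\le\kappa$.*

*Proof.* (1) Rescale so that $\tau=1$, and put $m(\theta)=E_\nu\delta$. By sufficiency,

$$\sqrt{1+\theta}\;m(\theta)=\int e^{-u^2/(2+2\theta)}\psi(u)\,du$$

for a function $\psi\ge0$ that does not depend on $\theta$. The Cauchy–Schwarz inequality gives $\frac32m(\frac12)^2\le\sqrt3\,m(0)m(2)$. If all three absolute biases were at most $1/14$, this would imply $54\le29\sqrt3$, which is false.

(2) For $Q\succeq0$ we have $E_\nu X'QX=\sigma_0^2\operatorname{tr}Q+\sum_j\sigma_j^2v_j'Qv_j$. Since $\tau\le\tau_{\max}$, a finite bias ratio forces $v_1'Qv_1=1$ and $Qv_j=0$ for $j\ge2$. Let $\tilde v$ be the component of $v_1$ orthogonal to the other columns. Then

$$1=\tilde v'Q\tilde v\le\|\tilde v\|^2\operatorname{tr}Q,\qquad\|\tilde v\|^{-2}=(W^{-1})_{11}.$$

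The bias is therefore at least $\tau_{\max}$ at every $\nu$, including those with $\tau=\tau_{\min}$. The bias of NE equals $\tau_{\max}$. ∎

## 3 Estimators attaining the benchmark

### 3.1 Two random components: the spline estimator

For $l=2$ there are two obvious predictors of $Y_1$. The predictor $U=v_1'M_FX/W_{11}$ ignores $Y_2$, while $\breve Y_1$ eliminates it. Their product, an estimator of the type used by Grubbs [3], has bias only $\tau_{\min}$, but it can be negative.

We remove its negative part and reflect the correction periodically, as in the method of images. Let $f$ be the odd function of period 2 with $f(t)=t(1-t)$ on $[0,1]$. Up to normalization, this is the quadratic Euler spline [13]. Put

$$\Phi(x,y)=xy+(x-y)^2f\!\left(\frac{x}{x-y}\right),\qquad\Phi(x,x)=x^2.\tag{3.1}$$

We call $\Phi(U,\breve Y_1)$ the *spline estimator*. It needs no initial estimate of $\nu$.

**Lemma 1 (basic properties of $\Phi$).** *We have $0\le\Phi(x,y)\le2u^2$ for every $u$ between $x$ and $y$.*

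*Proof.* With $t=x/(x-y)$,

$$\Phi(x,y)=(x-y)^2\,[\,t(t-1)+f(t)\,].$$

The bracket vanishes for $t\in[0,1]$, that is, for $xy\le0$. It is invariant under $t\mapsto1-t$, which exchanges $x$ and $y$. It remains to consider $t=-s<0$, where $x$ and $y$ have the same sign and $|x|<|y|$. For $s\le1$ the bracket equals $2s^2$. For $s\ge1$ it lies in $[0,2s^2]$, because $|f(s)|\le s-1\le s(s-1)$. ∎

**Theorem 2 (statistical properties of the spline estimator).** *In every model (1.1) with $l=2$, the estimator $\delta=\Phi(U,\breve Y_1)$ satisfies, for all $\nu$,*

$$\tau_{\min}\le E_\nu\delta-\theta\le\tau(\nu),\qquad E_\nu(\delta-\theta)^2\le12(\theta+\tau(\nu))^2.$$

*In particular, $K^*\le1$.*

*Proof.* If $W_{12}=0$, then $\delta$ is NE and the claims are immediate. Otherwise write

$$U=Y_1+N+e_1,\qquad\breve Y_1=Y_1+N+e_2,$$

where $N=v_1'w/W_{11}$, $e_1=W_{12}Y_2/W_{11}$, and $e_2=a'w$ with $a\perp v_1$, $a\ne0$. The variables $Y_1,N,e_1,e_2$ are independent, and $N$ has variance $\tau_{\min}$. Let $\alpha_i$ be the variance of $e_i$.

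The vector $a_\nu$ lies in the span of $v_1,v_2$. Hence $U_\nu$ is the best affine combination of $U$ and $\breve Y_1$. This combination is convex, and

$$\tau=\tau_{\min}+\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}.$$

The product $U\breve Y_1$ has mean $\theta+\tau_{\min}$. Given $\Delta=e_1-e_2$, the ratio $U/\Delta$ is normal with mean $t_0=\alpha_1/(\alpha_1+\alpha_2)\in[0,1]$.

For standard normal $Z$, the function $u(t,s)=Ef(t+\sqrt sZ)$ solves the heat equation. It vanishes at $t=0$ and $t=1$, since $f$ is odd about both points. As $f$ is non-negative and concave on $[0,1]$, the maximum principle gives $0\le u(t,s)\le f(t)$ there. Consequently

$$0\le E\,\Delta^2f(U/\Delta)\le(\alpha_1+\alpha_2)\,t_0(1-t_0)=\tau-\tau_{\min}.$$

This proves the bias bounds. Since $E\delta\ge\theta$, Lemma 1 gives $E(\delta-\theta)^2\le E\delta^2\le4EU_\nu^4=12(\theta+\tau)^2$. ∎

**Remark 1.** For $l>2$ we may treat $v_3,\dots,v_l$ as trend columns and apply Theorem 2. This does not change NE. The resulting estimator has positive bias no larger than that of NE at every $\nu$.

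### 3.2 Three random components

For $l=3$ there are four predictors to combine, according to which of $Y_2,Y_3$ is eliminated. The benchmark can still be reached.

**Theorem 3 (attainability for three components).** *There is an absolute constant $C$ such that $K^*\le C$ in every model (1.1) with $l=3$ and $n-k\ge27$.*

*Proof.* See the Appendix. ∎

**Remark 2.** The construction selects among predictors by tests, in the spirit of Lepski's method [10]. It uses residual coordinates to obtain independent copies of the noise, a variant of the Gaussian sample splitting in [11]. False rejections would by themselves cause too much bias, so we cancel their effect with signed weights. The main difficulty is to do this while keeping the estimator non-negative.

## 4 Designs in which the benchmark is unattainable

Near a rank-deficient design, an estimator with a small bias ratio must approximately solve a system of functional equations. We obtain these by passing to a limit experiment, a strategy also used for unbiased estimation by Hirano and Porter [7]. Here non-negativity supplies the required compactness.

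**Proposition 1 (limit equations).** *Let $k=0$, and let $V_\eta$ be a sequence of $n\times l$ designs converging to a rank-deficient matrix $V_0=(u_1,\dots,u_l)$ with $u_1\ne0$. Let $\mathcal E$ be the column space of $V_0$, of dimension $r$. Suppose that*

$$K^*(V_\eta)\,\|V_\eta-V_0\|^2\to0.$$

*Then there is an even Borel function $h\ge0$ on $\mathcal E$ with the following property. For every basis $u_1,u_{i_2},\dots,u_{i_r}$ of $\mathcal E$,*

$$2^{1-r}\sum_{\pm}h(yu_1\pm s_2u_{i_2}\pm\dots\pm s_ru_{i_r})=y^2\tag{4.1}$$

*for almost all $(y,s_2,\dots,s_r)$, where the sum runs over all choices of signs.*

*Proof.* See the Appendix. ∎

We apply this to the FDSLRM with two random harmonics,

$$X(t)=Y_1\cos\omega t+Y_2\sin\omega t+Y_3\cos\!\big((\omega+\eta)t+\tfrac\pi4\big)+Y_4\sin\!\big((\omega+\eta)t+\tfrac\pi4\big)+w(t).\tag{4.2}$$

**Theorem 4 (lower bound for four or more components).** *Fix $n\ge5$ and $\omega\in(0,\pi)$. There are $c,C>0$, depending on $n$ and $\omega$, such that in model (4.2), for all sufficiently small $\eta>0$,*

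$$c\,\eta^{-2}\le K^*\le\kappa\le C\eta^{-2}.$$

*Families of designs with the same property exist for all $l\ge4$, $k\ge0$ and $n>k+l$.*

*Proof.* Let $V_\eta$ be the design of (4.2). Then $\|V_\eta-V_0\|=O(\eta)$, and the columns of $V_0$ satisfy

$$u_3=(u_1-u_2)/\sqrt2,\qquad u_4=(u_1+u_2)/\sqrt2.$$

If the first inequality fails, Proposition 1 applies along a sequence $\eta\to0$. Write $h(x,s)$ for $h(xu_1+su_2)$. Since $h$ is even, (4.1) for the three bases containing $u_1$ becomes

$$h(js+y,s)+h(js-y,s)=2y^2,\qquad j=-1,0,1.$$

Fix $s\ne0$ for which all three identities hold for almost all $y$, and put $H(x)=h(xs,s)/s^2$. The identities for $j=\pm1$ and non-negativity give, almost everywhere,

$$H(x)\le2(x-1)^2,\qquad H(-x)\le2(x-1)^2.$$

The identity for $j=0$ gives $H(x)+H(-x)=2x^2$. These statements contradict each other near $x=1$.

For the last inequality, a fixed invertible column operation turns $V_\eta$ into

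$$\big(u_1,\ u_2,\ \eta(\dot u_3+o(1)),\ \eta(\dot u_4+o(1))\big),$$

where $\dot u_3,\dot u_4$ span the same plane as $t\cos\omega t$ and $t\sin\omega t$. The four sequences $e^{\pm i\omega t}$, $te^{\pm i\omega t}$ are linearly independent on $t=1,\dots,4$, by the confluent Vandermonde determinant. The least singular value of $V_\eta$ is therefore at least a constant times $\eta$, and $\kappa=O(\eta^{-2})$.

For general $k$ and $l$, append trend columns and random columns orthogonal to each other and to $V_\eta$. This does not change $\kappa$. When the new variances are zero it does not change $\tau$ either, so $K^*$ cannot decrease. ∎

The next example shows that a single near-dependence can have the same effect, even when the other columns are orthonormal.

**Proposition 2 (one near-dependence).** *Let $k=0$, $l=6$ and $n\ge7$. Let $v_2,\dots,v_6,e$ be orthonormal, and put $v_1=v_2+\dots+v_6+\eta e$. Then $\kappa=1+5\eta^{-2}$, and there is $c>0$ such that $K^*\ge c\kappa$ for all sufficiently small $\eta>0$.*

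*Proof.* Here $W_{11}=5+\eta^2$ and $(W^{-1})_{11}=\eta^{-2}$. If the bound fails, Proposition 1 yields $h\ge0$ on $\mathbb R^5$ with the following property. For each $i$ and almost all $(y,s)$, the average of $h$ over the 16 points with $x_i=y$ and $x_j=y\pm s_j$ for $j\ne i$ equals $y^2$. In particular, $h(x)\le16\min_ix_i^2$ almost everywhere.

Take $i=1$, with $y$ and all $s_j$ close to 1. Fifteen of the 16 points have a coordinate close to 0. Hence $h>15$ almost everywhere in a neighbourhood of $(1,2,2,2,2)$.

Now take $i=2$, with $y$ close to 2, $s_1$ close to 1 and the other $s_j$ close to 0. Eight of the 16 points lie in that neighbourhood. The average thus exceeds $7.5$, whereas $y^2$ is close to 4. ∎

**Remark 3.** In Proposition 2 the product $(v_2'X)(v_3'X)$ is unbiased, and its distribution does not depend on $\eta$. The lower bound is thus caused entirely by the sign constraint.

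## 5 Application in examples

*A slow cycle with a linear trend.* Let the trend functions be $1,t$, and let $v_1=\cos\omega t$, $v_2=\sin\omega t$. As $\omega\to0$, the directions of $M_Fv_1$ and $M_Fv_2$ tend to those of $M_Ft^2$ and $M_Ft^3$. The monic Legendre polynomials on $[0,1]$ satisfy $\|P_2\|^2=1/180$ and $\|P_3\|^2=1/2800$, and $t^3=P_3+\frac32P_2$ modulo linear functions. Letting $\omega\to0$ and then $n\to\infty$ therefore gives

$$\kappa\to1+\tfrac94\cdot\tfrac{2800}{180}=36.$$

The spline estimator is never more biased than NE, and at $\sigma_2^2=0$ its bias is exactly $\kappa$ times smaller.

*EBLUP-NE started from NE.* This method can lose a factor of order $\kappa$ already for $l=2$. Take $k=0$, $v_1=(1,\eta,0)'$, $v_2=(1,0,0)'$ and $\nu=(1,0,0)'$. Then $\kappa=1+\eta^{-2}$, $\tau\le1$, and $X$ is standard normal. The plug-in BLUP $\hat y$ minimizes

$$(X_1-y_1-y_2)^2+(X_2-\eta y_1)^2+X_3^2\left(\frac{\eta^2y_1^2}{X_2^2}+\frac{\eta^2y_2^2}{(\eta X_1-X_2)^2}\right).$$

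As $\eta\to0$, the first term forces $\eta(\hat y_1+\hat y_2)\to0$, and so $\eta\hat y_1\to X_2^3/(X_2^2+2X_3^2)$ almost surely. By Fatou's lemma, the bias ratio of $\hat y_1^2$ is at least a constant times $\kappa$. That of the spline estimator is at most 1.

*Orthogonal FDSLRMs.* The three real data applications in [5] use orthogonal designs, where $\kappa=1$. By Theorem 1, no estimator reduces the worst-case bias of NE there by more than a factor of 14.

## 6 Conclusions

Table 1 summarizes how far the bias of the BLUP-NE can be matched without knowing $\nu$.

**Table 1.** Optimal bias ratio in the Gaussian model (1.1).

| Number of components | Non-negative quadratic estimators | All non-negative estimators |
|---|---|---|
| $l\le2$ | $\kappa$ | between $1/14$ and $1$ in every design |
| $l=3$, $n-k\ge27$ | $\kappa$ | between $1/14$ and an absolute $C$ in every design |
| $l\ge4$ | $\kappa$ | of order $\kappa\to\infty$ on suitable designs |

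For fixed $n,k,l$ with $n-k\ge27$, the optimal ratio is therefore bounded over all designs if and only if $l\le3$. For $l\ge4$, no choice of starting estimate and no further iteration can give EBLUP-NE a bias of order $\tau$ in every design.

We have not optimized the constants, and those of Section 4 come from a compactness argument. The case $l=3$ with $n-k<27$ remains open.

## Appendix

### Auxiliary results for three components

Until the end of the proof of Theorem 3, the constants in $\lesssim$ and $O(\cdot)$ are absolute.

**Lemma 2 (oscillating factors).** *Let $\varphi\ge0$ have an $L$-Lipschitz derivative, and let $Y\sim\mathcal N(0,\theta)$ with $\theta\ge0$. For all $\lambda\ne0$ and $\alpha\in\mathbb R$,*

$$|E\,\varphi(Y)\cos(\lambda Y+\alpha)|\lesssim\varphi(0)+L\lambda^{-2}.$$

*Proof.* Non-negativity and Taylor's formula give $\varphi(y)\le2\varphi(0)+Ly^2$ and $(\varphi')^2\le2L\varphi$. The first bound settles the case $\theta\lambda^2\le1$. Otherwise let $p$ be the density of $Y$. Two integrations by parts bound the left side by

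$$\lambda^{-2}\!\int|(\varphi p)''|\le\lambda^{-2}E\left[L+\frac{2|Y\varphi'(Y)|}\theta+\varphi(Y)\left(\frac{Y^2}{\theta^2}+\frac1\theta\right)\right]\lesssim\lambda^{-2}\left(L+\frac{\varphi(0)}\theta\right),$$

which suffices because $\theta\lambda^2>1$. ∎

Our tests have the following form. Let $T\sim\mathcal N_j(s,I_j)$, with $j\in\{1,2\}$, and $Z\sim\mathcal N_3(0,I_3)$ be independent. Let $P_s$ be the law of $R=\|T\|/\|Z\|$. Since $E_0R^2<\infty$, we can fix $r_0\ge1$ such that, for both values of $j$,

$$E_0[R^2;R>r_0]\le1/20.\tag{A.1}$$

Put

$$\gamma=P_0(R\le r_0)\ge\tfrac{19}{20},\qquad\chi(s)=P_s(R\le r_0)/\gamma.$$

Let $\pi_s$ be the restriction of the signed measure $P_s-\chi(s)P_0$ to $(r_0,\infty)$. Its total mass is $1-\chi(s)$.

**Lemma 3 (properties of the tests).** *The function $\chi$ depends only on $\|s\|$, and*

$$\chi(s)+\|\nabla\chi(s)\|\lesssim(1+\|s\|)^{-4},$$

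$$|1-\chi(s)|+\int\left(1+\frac{1+\|s\|^2}{r^2}\right)|\pi_s|(dr)\lesssim\min(1,\|s\|^2).$$

*Proof.* The function $\chi$ is the convolution of the standard normal density with $t\mapsto P(\|Z\|\ge\|t\|/r_0)/\gamma$. Both factors are radial with Gaussian decay, which gives the first assertions.

The law of $R$ is unchanged if $T$ is given a random sign. The likelihood ratio of the signed variable with respect to $\mathcal N_j(0,I_j)$ is $e^{-\|s\|^2/2}\cosh(s't)\ge e^{-\|s\|^2/2}$. Hence the total variation norm of $P_s-P_0$ is at most $\|s\|^2$. This proves the last bound for $\|s\|\le1$. For $\|s\|>1$ it follows from the decay of $\chi$ and from

$$E_s\min(1,R^{-2})\le P(\|T\|<\|s\|/2)+12\|s\|^{-2}\lesssim\|s\|^{-2}.\qquad∎$$

We also need two building blocks. Put $f_*=f+f|f|$ and $\psi(u)=u^2/(1+(u-1)^2)$. Define

$$A(x,y)=xy+(x-y)^2f_*\!\left(\frac x{x-y}\right),\qquad B(z,x,y)=z^2\psi(x/z)\psi(y/z),$$

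with $A(x,x)=x^2$ and $B(0,x,y)=0$.

**Lemma 4 (properties of the building blocks).** *We have*

$$\tfrac14\min(x^2,y^2)\le A\le3\min(x^2,y^2),\qquad0\le B\le2\min(x^2,y^2).$$

*The derivative of $u\mapsto A(x+u,y+u)$ and the gradient of $B$ are Lipschitz with absolute constants.*

*Proof.* As in Lemma 1, $A/(x-y)^2=t(t-1)+f_*(t)$ is invariant under $t\mapsto1-t$. It equals $t^2(1-t)^2$ for $t\in[0,1]$. At $t=-s$ it equals $2s^2-s^2(1-s)^2$ for $0\le s\le1$, and it is within $5/16$ of $s^2+s$ for $s\ge1$. This gives the bounds on $A$. Its smoothness follows because $f_*'$ is Lipschitz.

The bound on $B$ follows from $0\le\psi(u)\le\min(2,u^2)$. The functions $(1+|u|)^j\psi^{(j)}(u)$, $j=0,1,2$, are bounded. By the chain rule, on $\{z\ne0\}$ the Hessian of $B$ is bounded and its gradient is $O(|z|)$. The gradient is therefore Lipschitz on all of $\mathbb R^3$. ∎

### Proof of Theorem 3

**Step 1: independent copies of the noise.** Take $k=0$ and identify the column space of $V$ with $\mathbb R^3$. Let $X^\parallel$ be the projection of $X$ on it. There remain at least 24 independent coordinates of pure noise. Arrange 15 of them into vectors $Z_2,\dots,Z_6\in\mathbb R^3$, and take an orthogonal $6\times6$ matrix $Q$ whose first column has all entries $6^{-1/2}$. The observable vectors

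$$X^{(i)}=X^\parallel+\sqrt6\sum_{j=2}^6Q_{ij}Z_j=VY+w^{(i)},\qquad i=1,\dots,6,$$

have independent noises $w^{(i)}\sim\mathcal N_3(0,6\sigma_0^2I_3)$. Nine further coordinates, multiplied by $\sqrt6$, supply the denominators of three tests.

Our estimator will be homogeneous of degree two in $X$, so in the analysis we may assume $6\sigma_0^2=1$. Put

$$J(a)=\|a\|^2+\sigma_2^2(a'v_2)^2+\sigma_3^2(a'v_3)^2.$$

Then $\min\{J(a):a'v_1=1\}\le6\tau$.

**Step 2: four predictors.** For $S\subseteq\{2,3\}$, let $a_S$ be the shortest vector in

$$\mathcal A_S=\{a\in\mathbb R^3:\ a'v_1=1,\ a'v_i=0\text{ for }i\in S\}.$$

We write the subscripts as $\emptyset,2,3,23$. We claim that

$$\min_SJ(a_S)\lesssim\tau.\tag{A.2}$$

Let $a\in\mathcal A_S$. If $|a_S'v_i|\le2|a'v_i|$ for $i=2,3$, then $J(a_S)\le4J(a)$. Otherwise, among the $i\in\{2,3\}$ with $a_S'v_i\ne0$, choose one for which $\rho=a'v_i/a_S'v_i$ has the least absolute value. Then $|\rho|<1/2$, and $(a-\rho a_S)/(1-\rho)$ belongs to $\mathcal A_{S\cup\{i\}}$ and has $J$-value at most $16J(a)$. Starting from the minimizer of $J$ on $\mathcal A_\emptyset$, this enlargement occurs at most twice, which proves (A.2).

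Write $E^\circ$ for expectation given $(Y_2,Y_3)$, and define

$$b_S=\|a_S\|^2,\qquad m_S=a_S'(Y_2v_2+Y_3v_3),\qquad\varepsilon_i=Y_i\,a_\emptyset'v_i.$$

Then $m_2$ is a multiple of $Y_3$, $m_3$ is a multiple of $Y_2$, $m_{23}=0$, and $m_\emptyset=\varepsilon_2+\varepsilon_3$. Label the components so that $b_2\le b_3$. Put

$$q_S=b_S+m_S^2\quad(S\ne\emptyset),\qquad q_\emptyset=b_\emptyset+\varepsilon_2^2+\varepsilon_3^2,$$

$$q=\min(q_2,q_3,q_{23}),\qquad q_*=\min(q,q_\emptyset).$$

These quantities are even in each of $Y_2,Y_3$, and $Eq_S=J(a_S)$. By (A.2), it suffices to construct an estimator with bias $O(Eq_*)$.

We use the predictors

$$U_\emptyset=a_\emptyset'X^{(1)},\quad U_2=a_2'X^{(1)},\quad U_3=a_3'X^{(2)},\quad U_{23}=a_{23}'X^{(3)},$$

with errors $e_S=U_S-Y_1$. Given $(Y_2,Y_3)$, we have $e_S\sim\mathcal N(m_S,b_S)$, and $Y_1,e_2,e_3,e_{23}$ are independent.

**Step 3: conditional means of the building blocks.** Call a function of $(Y_2,Y_3)$ an *odd term* if it is odd in each variable and is $O(|m_2m_3|)$. It may depend on $\theta$. We show that

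$$E^\circ A(U_2,U_3)=\theta+o_A+O(\min(q_2,q_3)),\tag{A.3}$$

$$E^\circ B(U_{23},U_2,U_3)=\theta+o_B+O(b_{23}),\tag{A.4}$$

where $o_A,o_B$ are odd terms that vanish when $\theta=0$.

Put $\Delta=e_2-e_3$. The function $A(x,x-\Delta)-x^2$ is odd in $x$. Expanding $A(x,x-\Delta)$ at $x=Y_1$ and averaging over $Y_1$ gives

$$E_{Y_1}A(U_2,U_3)=\theta+e_2\,g(\Delta)+O(e_2^2),\qquad g(\Delta)=\Delta\big(E_{Y_1}f_*'(Y_1/\Delta)-1\big),$$

with $g(0)=0$. Since $f_*'$ is even, periodic and Lipschitz, it has a Fourier series $\sum_jc_j\cos\pi jt$ with $\sum_j|c_j|<\infty$. Thus

$$g(\Delta)=-\Delta+\sum_jc_j\,\Delta\exp\!\left(-\frac{\pi^2j^2\theta}{2\Delta^2}\right).$$

Each function $\Delta e^{-c/\Delta^2}$ with $c\ge0$ is 2-Lipschitz. So $g$ is odd and Lipschitz, uniformly in $\theta$. It vanishes for $\theta=0$, because $f_*'(0)=1$.

Substituting $g(\Delta)=-g(e_3)+O(|e_2|)$ yields

$$E^\circ A(U_2,U_3)=\theta-m_2E^\circ g(e_3)+O(q_2).$$

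Here $E^\circ g(e_3)$ is an odd Lipschitz function of $m_3$, so the middle expression is an odd term. We use this formula on $\{q_2\le q_3\}$ and the one with indices exchanged elsewhere. Both sets are invariant under sign changes of $Y_2$ and $Y_3$, so (A.3) follows.

By Lemma 4, replacing $U_{23}$ by $Y_1$ changes $E^\circ B$ by $O(b_{23})$, because $e_{23}$ is centred and independent of $(Y_1,U_2,U_3)$. Moreover,

$$B(Y_1,U_2,U_3)=\big(Y_1+G(e_2)\big)\big(Y_1+G(e_3)\big),\qquad G(e)=\frac{2eY_1^2}{Y_1^2+e^2},$$

with $G=0$ when $Y_1=0$. The function $G$ is even in $Y_1$, and odd and 2-Lipschitz in $e$. The conditional mean of the product is therefore $\theta+E^\circ[G(e_2)G(e_3)]$. Conditioning on $Y_1$ shows that the last expression is an odd term. This proves (A.4).

**Step 4: combining three predictors.** For $i=2,3$, let $T_i$ be the coordinate of $X^{(i+2)}$ along a unit vector orthogonal to $v_1$ and $v_i$, and put $s_i=E^\circ T_i$. The vector $a_{23}-a_i$ is parallel to this unit vector and has squared norm $b_{23}-b_i$. Hence $q_i=b_i+(b_{23}-b_i)s_i^2$, and

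$$b_{23}\min(1,s_i^2)\le q_i\le b_{23}\max(1,s_i^2).\tag{A.5}$$

Form the test ratios $R_2,R_3$ from $T_2,T_3$, and define

$$\xi=\prod_{i=2}^3\left(1-\frac{\mathbf 1\{R_i\le r_0\}}\gamma\right),\qquad\delta_1=(1-\xi)A(U_2,U_3)+\xi B(U_{23},U_2,U_3).$$

We have $-1/19\le\xi\le1$, and $B\le8A$ by Lemma 4. It follows that

$$0\le\delta_1\le4U_2^2.\tag{A.6}$$

Given $(Y_2,Y_3)$, the weight $\xi$ is independent of the predictors. Its conditional mean $\bar\xi=(1-\chi(s_2))(1-\chi(s_3))$ is even in each of $Y_2,Y_3$. By Lemma 3,

$$|\bar\xi|\lesssim\min(1,s_2^2,s_3^2),\qquad|1-\bar\xi|\lesssim\chi(s_2)+\chi(s_3).$$

Together with (A.5) and the decay of $\chi$, this gives $|\bar\xi|\,b_{23}\lesssim q$ and $|1-\bar\xi|\min(q_2,q_3)\lesssim q$. From (A.3) and (A.4) we obtain

$$E^\circ\delta_1=\theta+o_1+O(q),\tag{A.7}$$

where $o_1$ is an odd term that vanishes when $\theta=0$.

Odd terms have mean zero. If $b_2=b_\emptyset$, then $a_2=a_\emptyset$ and $q=q_*$, so $\delta_1$ is the required estimator. From now on we assume $b_2>b_\emptyset$.

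**Step 5: including the fourth predictor.** The vector $a_S-a_\emptyset$ lies in the plane $v_1^\perp$ and has norm $p_S=(b_S-b_\emptyset)^{1/2}$, where $0<p_2\le p_3$. Let $z_i$ be the projection of $Y_iv_i$ on this plane, and put $z=z_2+z_3$.

The vector $a_i-a_\emptyset$ is parallel to the projection of $v_i$, and $a_i'v_i=0$. This gives the first of the following relations. The other two follow from the Cauchy–Schwarz inequality:

$$|\varepsilon_i|=p_i\|z_i\|,\qquad|m_S-m_\emptyset|\le p_S\|z\|,\qquad|m_2-\varepsilon_3|\le\frac{p_2}{p_3}|\varepsilon_3|.\tag{A.8}$$

Put $\mu=\min(1,\|z\|^2)$. By (A.8), $\mu q\le\mu q_2\le b_\emptyset+p_2^2\|z\|^2+m_2^2\lesssim q_\emptyset$. Therefore

$$\mu q\lesssim q_*.\tag{A.9}$$

The statistic $d=U_\emptyset-U_2$ does not involve $Y_1$ and is almost surely non-zero. It satisfies

$$E^\circ d^2\le p_2^2(1+\|z\|^2)\le q(1+\|z\|^2).$$

For $r\ge1$ put

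$$H_r=\delta_1\big(1-\cos(rU_\emptyset/d)\big),$$

with $H_r=0$ if $d=0$. By (A.6),

$$0\le H_r\le8(U_\emptyset^2+d^2)\min\!\left(2,\frac{r^2U_\emptyset^2}{2d^2}\right)\le20r^2U_\emptyset^2.\tag{A.10}$$

Let $T$ be the projection of $X^{(6)}$ on $v_1^\perp$, so that $E^\circ T=z$. Let $R$ be its test ratio. From here on, $P_s,\gamma,\chi,\pi_s$ refer to $j=2$. Our estimator is

$$\delta=\begin{cases}H_R,&R>r_0,\\[4pt]\dfrac1\gamma\left(U_\emptyset^2-\displaystyle\int_{r>r_0}H_r\,P_0(dr)\right),&R\le r_0.\end{cases}$$

It is non-negative by (A.1) and (A.10).

**Step 6: the bias.** Given $(Y_2,Y_3)$, the ratio $R$ is independent of $(U_\emptyset,d,\delta_1)$. Averaging over $R$ gives

$$E^\circ\delta-\theta=\chi(z)(b_\emptyset+m_\emptyset^2)+(1-\chi(z))(E^\circ\delta_1-\theta)-\int E^\circ\big[\delta_1\cos(rU_\emptyset/d)\big]\,\pi_z(dr).\tag{A.11}$$

By (A.8), $b_\emptyset+m_\emptyset^2\lesssim(1+\|z\|^2)q_S$ for every $S$. The first term of (A.11) is therefore $O(q_*)$.

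For the third term, fix all random variables except $Y_1$. By (A.6) and Lemma 4, $\delta_1$ is a non-negative function of $Y_1$ whose derivative is Lipschitz with an absolute constant. Its value at $Y_1=0$ has conditional mean $O(q)$, by (A.7) with $\theta=0$. Lemma 2 with $\lambda=r/d$ now gives

$$\left|E^\circ\big[\delta_1\cos(rU_\emptyset/d)\big]\right|\lesssim q+\frac{E^\circ d^2}{r^2}\le q\left(1+\frac{1+\|z\|^2}{r^2}\right).$$

By Lemma 3 and (A.9), the third term is $O(q_*)$.

By (A.7), Lemma 3 and (A.9), the second term is $(1-\chi(z))o_1+O(q_*)$. Since $Eo_1=0$, it remains to bound

$$E[\chi(z)o_1]=\tfrac12E\big[(\chi(z_2+z_3)-\chi(z_2-z_3))\,o_1\big].$$

Put $\zeta=\min_\pm\|z_2\pm z_3\|$. The two norms differ by at most $2\|z_3\|$, and $\chi$ is radial. By Lemma 3, the absolute value of the last integrand is at most a constant times

$$\Lambda=(1+\zeta)^{-4}\min(1,\|z_3\|)\,|m_2m_3|.$$

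We show that $\Lambda\lesssim q_*$. We have $m_i=(a_i-a_{23})'z$ and $m_2-m_3=(a_2-a_3)'z$. Applying these identities with both signs of $Y_3$ gives

$$|m_i|\le b_{23}^{1/2}\zeta,\qquad\big||m_2|-|m_3|\big|\le2p_3\zeta.$$

The first inequality implies $\Lambda\lesssim q_{23}$. The second implies $|m_2m_3|\le m_3^2+2p_3\zeta|m_3|$, and hence $\Lambda\lesssim q_3$. Using it in the other direction, together with $p_3\|z_3\|=|\varepsilon_3|$, we get

$$\Lambda\lesssim m_2^2+|m_2|\min(p_3,|\varepsilon_3|).$$

Since $|m_2|\le2|\varepsilon_3|$, this is $O(q_\emptyset)$. It is also $O(q_2)$. Indeed, either $p_3\le2p_2$, or the last relation in (A.8) gives $|\varepsilon_3|\le2|m_2|$.

Thus $|E\delta-\theta|\lesssim Eq_*\le\min_SJ(a_S)\lesssim\tau$. ∎

### Proof of Proposition 1

Put $K_\eta=K^*(V_\eta)\ge1/14$ and $\rho_\eta=\|V_\eta-V_0\|$. Choose estimators $\delta_\eta$ with $K(\delta_\eta)\le2K_\eta$, and set $\sigma_\eta^2=\rho_\eta K_\eta^{-1/2}$. Then

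$$\rho_\eta/\sigma_\eta\to0,\qquad K_\eta\sigma_\eta^2\to0,\qquad\sigma_\eta\to0.$$

Let $L_\eta$ act as the identity on $\mathcal E$ and as multiplication by $1/\sigma_\eta$ on $\mathcal E^\perp$. Define the non-negative measures $\mu_\eta(dx)=\delta_\eta(L_\eta^{-1}x)\,dx$.

Let $I\ni1$ index a basis of $\mathcal E$ among the columns of $V_0$. Fix $\sigma_i^2>0$ for $i\in I$, set the other component variances to zero, and take $\sigma_0=\sigma_\eta$. Least squares prediction using only the columns in $I$ shows that $\tau=O(\sigma_\eta^2)$. Hence $E\delta_\eta\to\sigma_1^2$.

The covariance matrix of $L_\eta X$ converges to the non-singular matrix

$$\Big(\sum_{i\in I}\sigma_i^2u_iu_i'\Big)\Big|_{\mathcal E}\oplus I_{\mathcal E^\perp}.$$

Its density $p_\eta$ therefore converges locally uniformly to the corresponding normal density $p$, and $\int p_\eta\,d\mu_\eta\to\sigma_1^2$. In particular, the measures $\mu_\eta$ are uniformly bounded on compact sets. Pass to a subsequence converging vaguely to a measure $\mu$. The measures do not depend on $I$ or on the chosen variances, so one subsequence serves all choices.

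No mass is lost at infinity. To see this, let $\tilde p_\eta$ be the density of $L_\eta X$ when all variances, including $\sigma_0^2$, are doubled. Then $\int\tilde p_\eta\,d\mu_\eta$ is bounded, and

$$p_\eta(x)\le2^{n/2}e^{-c\|x\|^2}\tilde p_\eta(x)$$

with $c>0$ independent of $\eta$. It follows that $\int p\,d\mu=\sigma_1^2$.

Integrate out the $\mathcal E^\perp$ coordinates of $\mu$ against the standard normal density, and symmetrize under $x\mapsto-x$. This gives an even measure $\bar\mu$ on $\mathcal E$ that does not depend on $I$. In the coordinates $x=\sum_{i\in I}x_iu_i$, we have shown that for all positive $\sigma_i^2$,

$$\int\exp\Big(-\sum_{i\in I}\frac{x_i^2}{2\sigma_i^2}\Big)\bar\mu(dx)=\int\exp\Big(-\sum_{i\in I}\frac{x_i^2}{2\sigma_i^2}\Big)\,x_1^2\,dx,$$

where $dx$ is Lebesgue measure on $\mathcal E$. By uniqueness of the Laplace transform in the variables $x_i^2$, the average of $\bar\mu$ over all $2^r$ sign changes of the coordinates equals $x_1^2\,dx$. Since $\bar\mu\ge0$, it is absolutely continuous and has an even density $h$. Writing the identity of measures in terms of $h$ gives (4.1). ∎
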